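Claude

*Autonomous unpublished manuscript*

# The staged state learner – an optimal oracle inequality for all numbers of folds at once

**Abstract**

The state learner of Munch and Gerds is a super learner for right-censored data which scores learners by how well they predict the observed multi-state process. Its oracle inequality has a leading constant larger than one, and its oracle must use a single learner at all time horizons and a number of folds $K$ that is fixed in advance. We propose the staged state learner, which has leading constant one against an oracle that chooses both the learner and $K$ separately at each time horizon. For $M$ learners, $n$ observations and follow-up of length $\tau$, the remainder is to first order $\tau K\log(K^2M)/n$. We prove that no estimator can lower the coefficient of $\log M$ or of $\log K$. Both results follow from an inequality of Kraft type, which determines to first order which remainders can be attained simultaneously against learners trained on different amounts of data.

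## 1 Introduction

A super learner uses held-out data to build one prediction model from a library of learners [van der Laan et al., 2007]. Its standard guarantee is an oracle inequality, which compares its risk with that of the best learner in the library [van der Laan and Dudoit, 2003, van der Vaart et al., 2006]. For right-censored data, Munch and Gerds [2023] obtained such a guarantee without a pre-specified censoring model. Their state learner counts censoring as a state and selects hazard learners by the cross-validated Brier score of the implied state occupation probabilities. Their main result, Corollary 5.2, bounds its excess risk by $1+2\delta$ times that of the oracle, plus a remainder of order $\tau K\log(1+M)/(\delta n)$ for small $\delta$.

This guarantee is tied to the number of folds. The oracle is trained on $n-n/K$ observations, so a small $K$ weakens the oracle, while a large $K$ inflates the remainder. The best compromise depends on unknown learning curves. Known aggregation methods remove the factor $1+2\delta$ [Juditsky et al., 2008, Audibert, 2009, Lecué and Rigollet, 2014], but they also work with a given split of the data. Validating the choice of $K$ in a final step does not solve the problem. That step can only use observations which none of the fits has seen, so its error is governed by the largest $K$ under consideration.

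We construct an ensemble version of the state learner which merges the fitted learners in stages. It has leading constant one, it competes with all values of $K$ at once, and its oracle may change with the time horizon. For any prescribed $\gamma>0$, its remainder at $K$ is

$$\frac{\tau K}{n}\left\{(1+\gamma)\log(K^2M)+O(\gamma^{-2})\right\}.$$

We show that neither the coefficient one nor the exponent two can be lowered. More generally, we allow each learner its own training size and its own remainder, and we give one condition on these numbers which is sufficient and, to first order, necessary for an oracle inequality to hold.

Section 2 sets up the notation, and Section 3 reviews what is known for a fixed number of folds. The staged state learner is defined in Section 4, and the upper and lower bounds are stated in Section 5. Section 6 covers related work and limitations. The proofs are collected in Appendices A and B.

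## 2 Notation and framework

Let $T$ be an event time with cause $D\in\{1,2\}$, let $C$ be a censoring time, and let $X$ be a covariate vector with distribution $H$ on an infinite Borel subset $\mathcal X$ of a Euclidean space. We take $(T,D)$ and $C$ to be independent given $X$. The observed state $\eta(t)$ equals $0$ as long as $\min(T,C)>t$. After that it equals $D$ if $T\le C$, and $3$ otherwise. An observation $O$ consists of $X$ and the path of $\eta$ on $[0,\tau]$. The model $\mathcal P$ contains all laws of $O$ for which the conditional cumulative hazards $\Lambda_1,\Lambda_2$ of the two causes and $\Gamma$ of censoring are continuous in time and bounded on $[0,\tau]\times\mathcal X$.

A *forecast* is a measurable map from $[0,\tau]\times\mathcal X$ to the probability vectors on $\{0,1,2,3\}$. The target is the forecast $F_P(t,x)$ given by the conditional law of $\eta(t)$ given $X=x$. Its coordinates $1$, $2$ and $3$ are

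$$\int_0^t e^{-(\Lambda_1+\Lambda_2+\Gamma)(s\mid x)}\,\Lambda(\mathrm ds\mid x),\qquad \Lambda=\Lambda_1,\Lambda_2,\Gamma. \tag{1}$$

Write $|\cdot|$ for the Euclidean norm and $\mathbf e_0,\dots,\mathbf e_3$ for the unit vectors. The Brier score is $B_t(F,O)=|F(t,X)-\mathbf e_{\eta(t)}|^2$. Conditioning on $X$ shows that the excess risk at horizon $t$ is

$$r_t(F):=P[B_t(F,\cdot)-B_t(F_P,\cdot)]=\int|F(t,x)-F_P(t,x)|^2H(\mathrm dx)\le 2. \tag{2}$$

We use the norm of Munch and Gerds [2023], for which $\|F-F_P\|_P^2=\int_0^\tau r_t(F)\,\mathrm dt$.

The observations $O_1,\dots,O_n$ are i.i.d. from $P\in\mathcal P$, and $\mathcal D_\ell=(O_1,\dots,O_\ell)$. A *learner* is a measurable map from samples of any size to forecasts. Inserting hazard learners $a_1,a_2,b$ into (1) gives a learner $\varphi_{a_1,a_2,b}$. The library $\mathcal F$ of the state learner consists of these learners for $(a_1,a_2,b)$ in a finite product $\mathcal A_1\times\mathcal A_2\times\mathcal B$. We write $M=|\mathcal F|$.

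## 3 Super learning with a fixed number of folds

Split the data into $K$ folds of size $n/K$, and let $\mathcal D_n^{-k}$ be the data outside fold $k$. Let $\hat\varphi_n$ minimize the cross-validated integrated Brier score over $\mathcal F$, and let $\tilde\varphi_n$ be the corresponding oracle. Munch and Gerds [2023, Corollary 5.2] state that, for every $\delta>0$,

$$
\begin{aligned}
\mathbb E\|\hat\varphi_n(\mathcal D_n^{-k})-F_P\|_P^2\le{}&(1+2\delta)\,\mathbb E\|\tilde\varphi_n(\mathcal D_n^{-k})-F_P\|_P^2\\
&+16(1+\delta)\Big(13+\frac{12}\delta\Big)\frac{\tau K\log(1+M)}n .
\end{aligned}\tag{3}
$$

For one value of $K$, the constants can be improved with existing tools. We describe these tools because they are the building block of our estimator. Take finitely many forecasts $f_j$, positive prior probabilities $\pi_j$, and a block of observations $O_1',\dots,O_\ell'$. For $s=0,\dots,\ell$ and each $(t,x)$, put

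$$v_j\propto\pi_j\exp\Big\{-\sum_{i\le s}B_t(f_j,O_i')\Big\},\qquad g_y=-\log\sum_jv_j\,e^{-|f_j(t,x)-\mathbf e_y|^2},\qquad p_y^s(t,x)=\frac{(\lambda-g_y)_+}2 .$$

Here the $v_j$ sum to one, and $\lambda$ is the unique number which makes $p^s(t,x)$ a probability vector. We call $\bar p=(\ell+1)^{-1}\sum_{s=0}^\ell p^s$ the *aggregate* of the $f_j$ on the block. This is the algorithm of Vovk and Zhdanov [2009], run separately for each $t$ and averaged over its steps as in Audibert [2009]. The next lemma is in essence due to these authors.

**Lemma 3.1.** *If the $f_j$ are fixed and the block is an i.i.d. sample from $P$, then for every $t\in[0,\tau]$,*

$$\mathbb E\,r_t(\bar p)\le\min_j\Big\{r_t(f_j)+\frac{\log(1/\pi_j)}{\ell+1}\Big\}, \tag{4}$$

$$\mathbb E\,r_t(\bar p)\le\sum_j\pi_j\,r_t(f_j). \tag{5}$$

*Proof.* Given in Appendix A. □

Applied to a single fold with a uniform prior, (4) gives leading constant one and remainder $\tau K\log(M)/n$. The resulting estimator depends on $K$, and the bound says nothing about learners trained on any other sample size.

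## 4 The staged state learner

We consider a finite set $\mathcal I$ of *candidates*. Candidate $i$ has a learner $\varphi_i$, a hold-out size $m_i\in\{0,\dots,n\}$ and a target remainder $\rho_i\ge0$. We write

$$f_i=\varphi_i(\mathcal D_{n-m_i}),\qquad h_i=m_i+1 .$$

The main example has $i=(\varphi,K)$ and $m_i=\lfloor n/K\rfloor$. Fix a precision parameter $q=2^d$, where $d\ge2$ is an integer, and give candidate $i$ the weight

$$w_i=q^{-1}e^{-h_i\rho_i}. \tag{6}$$

It is convenient to count observations from the end of the sample. A forecast is *available at* $h$ if it depends only on $\mathcal D_{n+1-h}$, so $f_i$ is available at $h_i$. For $h>h'$, the block $[h\to h']$ consists of the $h-h'$ observations $O_{n+2-h},\dots,O_{n+1-h'}$. Forecasts available at $h$ are independent of this block, and their aggregate on it is available at $h'$.

For integers $j\ge0$ and $q\le s<2q$, the *cell* $(j,s)$ contains the candidates with $s2^j\le h_i<(s+1)2^j$. We call $j$ the *level* of the cell. Each candidate with $h_i\ge q$ lies in exactly one cell, and the other candidates are not used. Let $j_{\max}$ be the largest level with a non-empty cell, or $-1$ if there is none. For $j>j_{\max}$, let $V_j$ be the constant uniform forecast. For $j=j_{\max},\dots,0$, carry out two steps.

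1. For each $s$, let $G_{j,s}$ be the aggregate on $[s2^j\to2^{j+1}]$ of $V_{j+d+1}$ and the forecasts $f_i$ in cell $(j,s)$. The prior is proportional to $1$ for $V_{j+d+1}$ and to $w_i$ for $f_i$. If the cell is empty, put $G_{j,s}=V_{j+d+1}$.
2. Let $V_j$ be the aggregate on $[2^{j+1}\to2^j]$ of $V_{j+1}$, with prior probability $1/2$, and the $q$ forecasts $G_{j,s}$, with prior probability $1/(2q)$ each.

By induction, $V_j$ is available at $2^j$. Since $2^{j+d+1}>s2^j$, every aggregate is computed on a block which is independent of its inputs.

Finally, we restore monotonicity in time. The probability-vector-valued functions on $[0,\tau]$ whose coordinates $1$, $2$ and $3$ are non-decreasing form a closed convex subset of $L^2([0,\tau];\mathbb R^4)$. The *staged state learner* $\hat F_n(\cdot,x)$ is the projection of $V_0(\cdot,x)$ on this set.

The last blocks are very short, so we cannot afford the remainder in (4) at every use of step 2. The construction avoids this. In step 1, new candidates get so little prior mass that they can hardly damage the current forecast. Consequently, a few levels after a good candidate has entered, *all* inputs to step 2 are good. From then on we can use (5), which has no remainder.

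## 5 Theoretical results for the staged state learner

Our upper and lower bounds are governed by the condition

$$\sum_{i\in\mathcal I}\frac{e^{-h_i\rho_i}}{h_i}\le\min_{i\in\mathcal I}\rho_i. \tag{7}$$

It resembles Kraft's inequality for the code lengths $h_i\rho_i$. The factors $1/h_i$ make candidates with small hold-out samples expensive, and the right-hand side shows that the tightest guarantee sets the budget for all the others.

**Theorem 5.1.** *Assume (7). For all learners $\varphi_i$, all $P\in\mathcal P$ and all $n$,*

$$\mathbb E\|\hat F_n-F_P\|_P^2\le\int_0^\tau\min_m\,\mathbb E\Big[\min_{i:\,m_i=m}\Big\{r_t(f_i)+\Big(1+\frac9q\Big)\rho_i+\frac{4q^2}{h_i}\Big\}\Big]\mathrm dt,$$

*where $m$ ranges over the hold-out sizes of the candidates.*

*Proof.* Given in Appendix A. □

We apply the theorem to two sets of fold numbers, $\mathcal K_1=\{2,4,8,\dots\}$ and $\mathcal K_2=\{2,3,4,\dots\}$.

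**Corollary 5.2.** *Let $\nu\in\{1,2\}$ and $n\ge2$. Use the candidates $(\varphi,K)\in\mathcal F\times\mathcal K_\nu$ with $K\le n$, hold-out sizes $\lfloor n/K\rfloor$ and targets $\rho_{\varphi,K}=(K/n)\log(2qMK^{\nu+1/q})$. Then, for all $P\in\mathcal P$,*

$$
\begin{aligned}
\mathbb E\|\hat F_n-F_P\|_P^2\le\int_0^\tau\min_{K\in\mathcal K_\nu,\,K\le n}\Big[\,&\mathbb E\min_{\varphi\in\mathcal F}r_t\big(\varphi(\mathcal D_{n-\lfloor n/K\rfloor})\big)\\
&+\frac Kn\Big\{\Big(1+\frac{13}q\Big)\log(K^\nu M)+5q^2\Big\}\Big]\mathrm dt .
\end{aligned}\tag{8}
$$

*Proof.* Given in Appendix A. □

To compare (8) with (3), take $\nu=2$ and $q=4$, and fix any $K$ dividing $n$. The integral of the first term in (8) is at most $\mathbb E\|\tilde\varphi_n(\mathcal D_n^{-k})-F_P\|_P^2$. It can be much smaller if different learners are accurate at early and late times. The numerical factor in the remainder of (3) exceeds $799$ for every $\delta$, and $4.25\log(K^2M)+80<799\log(1+M)$ for all $M\ge1$ and $K\le10^{20}$. Hence a single estimator improves both terms of (3), for every $\delta$ and all these $K$ simultaneously.

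Because $K$ need not be chosen, the estimator retains the constant in a risk bound for a learner trained on the full sample.

**Corollary 5.3.** *In the setting of Corollary 5.2, fix $q$ and let $M$ grow at most polynomially in $n$. Suppose there are constants $c>0$ and $\alpha\in(0,1)$ such that, for each $n$, some $\varphi\in\mathcal F$ satisfies $\mathbb E\|\varphi(\mathcal D_\ell)-F_P\|_P^2\le c\,\ell^{-\alpha}$ for $n/2\le\ell\le n$. Then*

$$\mathbb E\|\hat F_n-F_P\|_P^2\le c\,n^{-\alpha}+O\big(n^{-(1+\alpha)/2}\sqrt{\log n}\big).$$

*Proof.* Given in Appendix A. □

The estimator does not use $c$ or $\alpha$. For fixed $K$ and $\delta$, inequality (3) gives the leading term $(1+2\delta)(1-1/K)^{-\alpha}c\,n^{-\alpha}$ instead.

We now turn to lower bounds. They apply to every estimator based on $\mathcal D_n$, including estimators which know how the learners work and which do not split the data. The basic result is a trade-off between two guarantees.

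**Proposition 5.4.** *For every $\varepsilon\in(0,1)$ there is a constant $L_0\ge8$ with the following property. Let $1\le m\le n$, $N\in\mathbb N$, $\pi\in(0,1]$ and*

$$L_0\le L\le\min\{\log(N/\pi),\,m/L_0\}.$$

*There are learners $\psi_0,\dots,\psi_N$ of the form $\varphi_{a_1,0,0}$, where $\psi_0$ ignores the data, such that if $u,v\ge0$ and an estimator $\hat F$ satisfies*

$$\mathbb E\|\hat F-F_P\|_P^2\le\min\Big\{\|\psi_0-F_P\|_P^2+\tau u,\ \min_{1\le j\le N}\mathbb E\|\psi_j(\mathcal D_{n-m})-F_P\|_P^2+\tau v\Big\}$$

*for all $P\in\mathcal P$, then*

$$v+\frac{1-\pi}\pi\,u\ge(1-\varepsilon)\frac Lm. \tag{9}$$

*Proof.* Given in Appendix B. □

For example, take $N=1$, $m=n/K$ and $\pi=1/K$, where $K\to\infty$ and $K\log K=o(n)$. A guarantee with $u=O(1/n)$ then forces $v\ge(1-o(1))K\log(K)/n$. Thus a factor $\log K$ is unavoidable even with only two candidates.

Call $(m_i,\rho_i)_{i\in\mathcal I}$ *attainable* if, for every choice of learners $\varphi_i$ of the form $\varphi_{a_1,0,0}$, there is an estimator $\hat F$ such that

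$$\mathbb E\|\hat F-F_P\|_P^2\le\mathbb E\|\varphi_i(\mathcal D_{n-m_i})-F_P\|_P^2+\tau\rho_i\qquad\text{for all }i\in\mathcal I,\ P\in\mathcal P .$$

By Theorem 5.1, condition (7) implies attainability after multiplying $\rho_i$ by a factor arbitrarily close to one and adding a multiple of $1/h_i$. The converse holds with the same slack.

**Theorem 5.5.** *For every $\gamma\in(0,1]$ there is a constant $c_\gamma$ such that the following holds. If $n\ge c_\gamma$ and $(m_i,\rho_i)_{i\in\mathcal I}$ is attainable with $0\le\rho_i\le1/c_\gamma$ for all $i$, then the numbers $\rho_i'=(1+\gamma)\rho_i+c_\gamma/h_i$ satisfy (7).*

*Proof.* Given in Appendix B. □

In particular, the coefficients in Corollary 5.2 are optimal, even against an oracle which depends neither on the time horizon nor on the data.

**Corollary 5.6.** *Let $\nu\in\{1,2\}$ and $\beta_0,\beta_1,\beta_2\ge0$. Suppose that for every $n$ and every library $\mathcal F$ there is an estimator $\hat F$ such that*

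$$\mathbb E\|\hat F-F_P\|_P^2\le\min_{\varphi\in\mathcal F}\mathbb E\|\varphi(\mathcal D_{n-\lfloor n/K\rfloor})-F_P\|_P^2+\frac{\tau K}n\big(\beta_0+\beta_1\log M+\beta_2\log K\big)$$

*for all $P\in\mathcal P$ and all $K\in\mathcal K_\nu$ with $K\le n$. Then $\beta_1\ge1$ and $\beta_2\ge\nu$. Conversely, if $\beta_1>1$ and $\beta_2>\nu$, such estimators exist for some $\beta_0$.*

*Proof.* Given in Appendix B. □

## 6 Discussion

### 6.1 Existing oracle inequalities

Inequality (3) also appears in the 2024 version of Munch and Gerds [2023]. Other survival super learners, such as those of Westling et al. [2021] and Pittarello et al. [2026], use different losses and targets, again with a chosen number of folds.

For $M$ fixed predictors and $m$ observations, the optimal remainder under squared loss has order $\log(M)/m$ [Tsybakov, 2003]. It is attained by progressive mixtures [Catoni, 2004, Juditsky et al., 2008, Audibert, 2009], by $Q$-aggregation [Lecué and Rigollet, 2014], and in expectation by exponential weights [Høgsgaard et al., 2026]. When the learners are retrained along the sample, progressive mixtures compete with an average of their risks over training sizes [Yang, 2000]. Aggregated hold-out competes with learners at one training size [Maillard et al., 2021]. Arlot [2008] showed that cross-validation with fixed $K$ can be asymptotically suboptimal. Letting $K$ grow slowly repairs the leading term [van der Laan and Dudoit, 2003], but the choice which balances the bound depends on the unknown rate. The lower bounds of Luo and Barber [2024] and Nachum et al. [2025, 2026] concern testing or estimating the risk of an algorithm. We are not aware of an earlier characterization of the oracle inequalities which can hold simultaneously across training sizes.

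Several ideas in the proofs come from elsewhere. Protecting a default predictor with a large prior weight is known from online learning [Even-Dar et al., 2008, Sani et al., 2014]. Koolen [2013] studies which vectors of regrets are attainable, and the logarithm of a ratio of scales appears in the multi-scale expert bounds of Bubeck et al. [2019]. Berrisch and Ziel [2023] aggregate distributional forecasts with pointwise weights. Wey et al. [2015] note that time-dependent stacking can destroy monotonicity, which is why we project. Our lower bound combines additive secret sharing [Benaloh and Leichter, 1990], the nested codes of Wyner [1975], and a random coding estimate of the kind used by Hayashi [2006]. Its convexity step has a counterpart in work on all-or-nothing transitions [Niles-Weed and Zadik, 2020].

### 6.2 Scope of the guarantees

Like (3), our bounds hold in expectation and concern the observed-data parameter $F_P$. We make no claim about the error of hazards derived from $\hat F_n$. The staged state learner is an ensemble. Selecting a single learner does not in general give leading constant one with a remainder of order $1/n$ [Juditsky et al., 2008].

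The lower bounds concern inequalities with leading constant one which, like (3), hold for all libraries and do not depend on a bound for the cumulative hazards. The least favourable learners and distributions are artificial. Better results are possible for structured libraries, such as affine estimators in Gaussian regression [Bellec, 2018]. We have not determined the optimal term of order $1/h_i$.

### 6.3 Implementation

Each training size requires $|\mathcal A_1|+|\mathcal A_2|+|\mathcal B|$ fits. There are at most $\log_2n$ training sizes for $\mathcal K_1$, and at most $2\sqrt n$ for $\mathcal K_2$. If the fitted hazards are step functions which jump at observed times, the aggregates need only be computed at those times, and the projection is a finite-dimensional quadratic program. By convexity, averaging $\hat F_n$ over random orderings of the sample preserves all upper bounds. We have not studied the numerical performance of the method.

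## A Upper bounds for the staged state learner

*Proof of Lemma 3.1.* Fix $s$, $t$ and $x$, and write $p=p^s(t,x)$. We first show that $|p-\mathbf e_y|^2\le g_y$ for every $y$. By the definition of $p$,

$$|p-\mathbf e_y|^2-g_y=1+|p|^2-\max(\lambda,g_y)\le\zeta:=1+|p|^2-\lambda,$$

with equality when $p_y>0$. Putting $z_j=f_j(t,x)-p$, we get

$$e^\zeta=\sum_yp_y\,e^{|p-\mathbf e_y|^2-g_y}=\sum_jv_j\,e^{-|z_j|^2}\sum_yp_y\,e^{2(z_{j,y}-\langle z_j,p\rangle)} .$$

When $y$ is drawn from $p$, the last exponent has mean zero and ranges over an interval of length at most $2\sqrt2\,|z_j|$. By Hoeffding's lemma the inner sum is at most $e^{|z_j|^2}$. Hence $\zeta\le0$, as claimed.

Add an independent observation $O_{\ell+1}'$ to the block, and apply the claim to $p^s$ at $O_{s+1}'$. The normalizing constants of the weights telescope, so

$$\sum_{s=0}^\ell B_t(p^s,O_{s+1}')\le-\log\sum_j\pi_j\exp\Big\{-\sum_{i=1}^{\ell+1}B_t(f_j,O_i')\Big\}.$$

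The right-hand side is concave in the vector of cumulative losses, and $p^s$ is independent of $O_{s+1}'$. Jensen's inequality, equation (2) and convexity of $r_t$ give

$$\mathbb E\,r_t(\bar p)\le-\frac1{\ell+1}\log\sum_j\pi_j\,e^{-(\ell+1)r_t(f_j)} .$$

Keeping one term of the sum gives (4). Another application of Jensen's inequality gives (5). □

*Proof of Theorem 5.1.* Fix $t$, and write $R(\cdot)=\mathbb E\,r_t(\cdot)$. Put

$$c=\frac{q+1}{q-2},\qquad \sigma_j=c\sum_{i\text{ at level }j}\frac{w_i}{h_i}.$$

By (6) and (7), $\sum_j\sigma_j\le(c/q)\min_i\rho_i$. Throughout, we apply Lemma 3.1 conditionally on the observations preceding the block.

For a non-empty cell $(j,s)$, the block in step 1 has length $\ell=(s-2)2^j$. Every candidate in the cell has $h_i<(s+1)2^j\le c\ell$. The normalizing constant of the prior therefore satisfies $\log(1+\sum_{i\in(j,s)}w_i)/(\ell+1)\le\sigma_j$. Since $w_i\le1$, inequality (4) gives

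$$R(G_{j,s})\le R(V_{j+d+1})+\sigma_j, \tag{10}$$

$$R(G_{j,s})\le\mathbb E\min_{i\in(j,s)}\Big\{r_t(f_i)+\frac{c\log(1/w_i)}{h_i}\Big\}+\sigma_j . \tag{11}$$

Inequality (10) also holds for empty cells. For step 2, inequality (4) gives

$$R(V_j)\le R(G_{j,s})+2^{-j}\log(2q),\qquad R(V_j)\le R(V_{j+1})+2^{-j}\log2, \tag{12}$$

while (5) and (10) give

$$R(V_j)\le\max\{R(V_{j+1}),R(V_{j+d+1})\}+\sigma_j . \tag{13}$$

Now fix a hold-out size $m$, and put $h=m+1$. We show that $R(V_0)$ is at most the expectation corresponding to $m$ in the theorem. If $h<q$, this follows from $r_t\le2<4q^2/h$. Otherwise all candidates with $m_i=m$ lie in one cell $(j_*,s_*)$. Use the first bound in (12) once and the second at most $d$ times. For $\max(0,j_*-d)\le j\le j_*$, this yields

$$R(V_j)\le R(G_{j_*,s_*})+2^{-j_*}(d-1+2q)\log2\le R(G_{j_*,s_*})+\frac{3.2\,q^2}h, \tag{14}$$

where we used $d-1\le q/4$ and $h<2q\,2^{j_*}$.

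For $j<j_*-d$, both indices on the right-hand side of (13) are at most $j_*$. Downward induction therefore shows that $R(V_j)$ is at most the right-hand side of (14) plus $\sum_{j\le j'<j_*-d}\sigma_{j'}$. Combining this with (11) and (6), we obtain

$$R(V_0)\le\mathbb E\min_{i:\,m_i=m}\Big\{r_t(f_i)+c\Big(1+\frac1q\Big)\rho_i+\frac{c\log q+3.2\,q^2}h\Big\}.$$

For $q\ge4$ we have $c(1+1/q)\le1+9/q$ and $c\log q\le0.8\,q^2$, which proves the claimed bound on $R(V_0)$.

Minimize over $m$ and integrate over $t$. The final projection does not increase the distance to $F_P(\cdot,x)$, because this function belongs to the convex set on which we project. □

*Proof of Corollary 5.2.* We have $h_{\varphi,K}>n/K$. Comparison with an integral gives $\sum_{K\in\mathcal K_\nu}K^{1-\nu-1/q}\le2q$ for both values of $\nu$. The left-hand side of (7) is therefore at most

$$\sum_{K\in\mathcal K_\nu}M\,\frac Kn\,\frac1{2qMK^{\nu+1/q}}\le\frac1n\le\min_{\varphi,K}\rho_{\varphi,K}.$$

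Apply Theorem 5.1, and use $(1+9/q)(1+1/q)\le1+13/q$ and $(1+9/q)\log(2q)\le q^2$. □

*Proof of Corollary 5.3.* For $K\ge2$ we have $(n-\lfloor n/K\rfloor)^{-\alpha}\le n^{-\alpha}(1+2/K)$. Thus (8) is at most $c\,n^{-\alpha}+O(n^{-\alpha}/K+K\log(n)/n)$. Take $K$ to be a power of two of order $n^{(1-\alpha)/2}/\sqrt{\log n}$. □

## B Lower bounds for arbitrary estimators

*Proof of Proposition 5.4.* We hide a noisy codeword in the data, with one symbol for each set of $k$ observations. A learner which knows the right part of the code can decode it from $n-m$ observations. Without this knowledge, $n$ observations are of almost no use.

**Step 1: Reduction to the prediction of signs.** A *sign problem* is a finitely supported law of $(X,Y)$ with $Y=y(X)\in\{-1,1\}$. A *rule* maps a sample from this law to a function $g\colon\mathcal X\to[-1,1]$. Its *gain* at an independent pair $(X_0,Y_0)$ is

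$$\mathbb E\big[g(X_0)Y_0-\tfrac12g(X_0)^2\big]=\tfrac12-\tfrac12\mathbb E\big[(g(X_0)-Y_0)^2\big].$$

We will construct rules $g_1,\dots,g_N$ which use $n-m$ observations and have the following property. Suppose a possibly randomized rule with $n$ observations has, in every sign problem, gain at least $-u'$ and at least $\operatorname{gain}(g_j)-v'$ for every $j$. Then

$$v'+\frac{1-\pi}\pi\,u'\ge\Big(1-\frac\varepsilon2\Big)\frac Lm. \tag{15}$$

To see that this suffices, take $\beta\in(0,1)$, and put $\chi(t)=(1-\beta)\min\{1,t/(\beta\tau)\}$ and $\tau_\beta=\int_0^\tau\chi^2\,\mathrm dt$. Let $F_g$ be the forecast given by

$$\Lambda_1(t\mid x)=-\log\{1-\chi(t)(1+g(x))/2\},\qquad\Lambda_2=\Gamma=0 .$$

A sign problem defines a law $P\in\mathcal P$ with $F_P=F_y$, and $\|F_g-F_y\|_P^2=(\tau_\beta/2)\int(g-y)^2\,\mathrm dH$.

Let $\psi_0$ be $F_g$ with $g\equiv0$. For $j\ge1$, let $\psi_j$ apply $g_j$ to the labels $2\cdot\mathbb 1\{\eta(\tau)=1\}-1$ and return the corresponding $F_g$. All these labels equal $y(X)$ with probability at least $1-n\beta$. Hence the risk of $\psi_j$ is at most $\tau_\beta\{1/2-\operatorname{gain}(g_j)+2n\beta\}$.

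Conversely, an observation from $P$ can be simulated from $(X,Y)$. Projecting $\hat F(\cdot,x)$ on the segment $\{F_g:g\in[-1,1]\}$ turns any estimator into a randomized rule $\hat g$, and the risk of the estimator is at least $\tau_\beta\{1/2-\operatorname{gain}(\hat g)\}$. The hypothesis of the proposition thus gives (15) with $u'=u\tau/\tau_\beta$ and $v'=v\tau/\tau_\beta+2n\beta$. For small enough $\beta$ this implies (9).

**Step 2: Parameters.** Fix $\alpha\in(0,1/4)$ with $e^{-\alpha}(1-2\alpha)\ge1-\varepsilon/8$. The constant $L_0$ will be chosen large in terms of $\alpha$ and $\varepsilon$ only. Put $\ell=n-m$, and let $k$ be the smallest positive integer with $(\ell-k+1)/k\le m/\alpha$. Then $k\le\ell+1$. Define

$$A=\binom\ell k,\qquad B=\binom\ell{k-1},\qquad A'=\binom nk,\qquad B'=\binom n{k-1}.$$

These numbers satisfy

$$A\le mB/\alpha,\qquad A'\le A+mB',\qquad1\le B\le B'\le e^\alpha B. \tag{16}$$

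The first inequality follows from the definition of $k$, and the second from Pascal's rule. The last is trivial for $k=1$. For $k\ge2$, we have $B'/B\le\exp\{m(k-1)/(\ell-k+2)\}\le e^\alpha$ by minimality of $k$.

Put

$$\kappa=\frac{(1-2\alpha)L}{mB'},\qquad W=\lceil e^{A\kappa-\alpha L}\rceil .$$

Then $\kappa B\le1/L_0$ and $A\kappa\le L/\alpha$. Define $\mu\in(0,1)$ by

$$\kappa=\tfrac{1+\mu}2\log(1+\mu)+\tfrac{1-\mu}2\log(1-\mu)=\sum_{i\ge1}\frac{\mu^{2i}}{2i(2i-1)}. \tag{17}$$

The series shows that $\mu^2/2\le\kappa\le\mu^2(1+\mu^2)/2$, and hence $\mu\le1/2$. Let $S_J$ be a sum of $J$ independent copies of $\log(1+\mu\varsigma)$, where $\varsigma$ is a random sign with mean $\mu$. Then $\mathbb ES_J=J\kappa$ and $\operatorname{Var}S_J\le J\operatorname{artanh}^2\mu\le2J\mu^2\le4J\kappa$.

**Step 3: A random sign problem.** Let $\Omega$ be a large finite set of *sites*, and let $E$ range over its subsets of size $k$. Generate the following variables.

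- A table $\theta$ of independent uniform signs $\theta_{z,E}$, with rows $z\in\{1,\dots,N\}\times\{1,\dots,W\}$. We also put $\theta_{0,E}=0$.
- An independent index $Z$, which is $0$ with probability $1-\pi$ and otherwise a uniformly chosen row.
- Given $(\theta,Z)$, independent signs $\xi_E$ with means $\mu\theta_{Z,E}$.
- Independent uniform signs $y_\omega$, $\omega\in\Omega$, independent of all the above.
- Independently for each $E$, signs $(\sigma_{\omega,E})_{\omega\in E}$ which are uniform subject to $\prod_{\omega\in E}\sigma_{\omega,E}\,y_\omega=\xi_E$.

These variables define a sign problem: draw $\omega$ uniformly from $\Omega$, and let $X=(\omega,(\sigma_{\omega,E})_{E\ni\omega})$ and $Y=y_\omega$. We identify the finitely many possible covariate values with distinct points of $\mathcal X$.

Let $\omega_1,\dots,\omega_n$ be the sites of the sample, and let $\omega_0$ be the site of $(X_0,Y_0)$. In Steps 4 and 5 we condition on these sites and assume that they are distinct. For $E\subset\{\omega_1,\dots,\omega_n\}$, the sample determines $\xi_E$. For $\omega_0\in E\subset\{\omega_0,\dots,\omega_n\}$, the sample and $X_0$ determine $\zeta_E=Y_0\xi_E$. There are $A'$ sets of the first kind and $B'$ of the second. With only $\ell$ observations, there are $A$ and $B$.

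**Step 4: The gain of the rules $g_j$.** Rule $g_j$ chooses $\hat w$ to maximize $\prod_E(1+\mu\theta_{(j,w),E}\,\xi_E)$ over $w$, where the product is over its $A$ sets of the first kind. It predicts

$$g=\mu\sum_E\theta_{(j,\hat w),E}\,\zeta_E,$$

where the sum is over its $B$ sets of the second kind. The prediction is truncated to $[-1,1]$, which can only increase the gain. If sites coincide or the input is not of the above form, the rule predicts $0$.

Condition on $Z=(j,w)$, and average over $\theta$. The logarithm of the product for the true row is distributed as $S_A$, and the product for every other row has mean one. Compare the logarithms with the threshold $A\kappa-\alpha L/2$. The inequalities of Chebyshev and Markov give

$$p_{\mathrm{err}}:=\Pr(\hat w\ne w)\le\frac{16A\kappa}{\alpha^2L^2}+(W-1)e^{-A\kappa+\alpha L/2}\le\frac{16}{\alpha^3L}+e^{-\alpha L/2}.$$

Given $Z$, the pairs $(\theta_{\cdot,E},\xi_E)$ are independent over $E$. Hence, given $\hat w$, the untruncated $gY_0$ is $\mu$ times a sum of $B$ independent signs. These have mean $\mu$ if $\hat w=w$, and mean zero otherwise. Put $a=\mu^2B\le2/L_0$. Then $\mathbb E[gY_0]=a(1-p_{\mathrm{err}})$ and $\mathbb E[g^2]\le a+a^2$, so the average gain is at least $(a/2)(1-a-2p_{\mathrm{err}})$. By (16),

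$$\frac a2\ge\frac{\kappa B}{1+\mu^2}\ge\frac{e^{-\alpha}(1-2\alpha)}{1+2/L_0}\,\frac Lm .$$

For large $L_0$, the average gain of $g_j$ given $Z=(j,w)$ is therefore at least

$$(1-\varepsilon/4)\,L/m. \tag{18}$$

**Step 5: The gain of an arbitrary rule.** Consider a rule which knows $\theta$ and sees the $n$ observations and $X_0$. Its average gain is at most $\frac12\mathbb E[\bar Y^2]$, where $\bar Y$ is the conditional mean of $Y_0$ given this information. Since $Y_0$ is uniform given $\theta$, the series in (17) bounds this by the mutual information $I(Y_0;\text{data}\mid\theta)$.

If $E\not\subset\{\omega_0,\dots,\omega_n\}$, the visible signs $\sigma_{\omega,E}$ are independent and uniform whatever the value of their constraint. For the remaining $E$, they are uniform subject to a product determined by $y_{\omega_1},\dots,y_{\omega_n}$ and by $\xi_E$ or $\zeta_E$. Thus the law of the data given $(\theta,Z,\xi,Y_0)$ depends only on $(\xi^{(1)},\zeta)$, where $\xi^{(1)}$ and $\xi^{(2)}$ collect the $\xi_E$ of the first and second kind. Write $\operatorname{Ent}$ for Shannon entropy. By the data processing inequality, and because $Y_0$ is independent of $(\theta,\xi)$,

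$$
\begin{aligned}
I(Y_0;\text{data}\mid\theta)&\le I(Y_0;\zeta\mid\xi^{(1)},\theta)\\
&\le B'\log2-\operatorname{Ent}(\xi^{(2)}\mid\xi^{(1)},\theta)=\Phi(A'+B')-\Phi(A').
\end{aligned}\tag{19}
$$

Here $\Phi(J)=J\log2-\operatorname{Ent}(\xi_{E_1},\dots,\xi_{E_J}\mid\theta)\ge0$ for any $J$ distinct sets. The pairs $(\theta_{\cdot,E},\xi_E)$ are exchangeable, so $\Phi$ is well defined. Since conditioning reduces entropy, $\Phi$ is also convex.

We have

$$\Phi(J)=\mathbb E\log\Big\{1-\pi+\frac\pi{NW}\sum_{z\ne0}\prod_{i=1}^J(1+\mu\theta_{z,E_i}\xi_{E_i})\Big\}.$$

Condition on $Z$, on $\xi$ and on row $Z$ of the table. The other rows remain uniform, so each of their products has mean one. By Jensen's inequality, the event $Z=0$ contributes at most zero, and

$$\Phi(J)\le\pi\,\mathbb E\log\Big(1+\frac{\pi e^{S_J}}{NW}\Big). \tag{20}$$

Take $J=A'+\lfloor\alpha m\rfloor B'$, with $\Omega$ large enough to contain that many sets. By (16),

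$$J\kappa\le A\kappa+(1+\alpha)(1-2\alpha)L\le A\kappa+(1-\alpha)L\le\min\{\log(NW/\pi),\,2L/\alpha\}.$$

Since $\log(1+e^x)\le1+x_+$, inequality (20) gives

$$\Phi(J)\le\pi\{1+\mathbb E(S_J-J\kappa)_+\}\le\pi\big(1+\sqrt{8L/\alpha}\big).$$

By convexity and non-negativity of $\Phi$, the right-hand side of (19) is at most $\Phi(J)/\lfloor\alpha m\rfloor$. As $m\ge L_0^2$, for large $L_0$ the average gain of every rule is at most

$$\frac{2\pi(1+\sqrt{8L/\alpha})}{\alpha m}\le\frac\varepsilon8\,\frac{\pi L}m. \tag{21}$$

**Step 6: Fixing the table.** For a given table, let $\mathcal G(\theta)$ be the gain of $g_j$ under $Z=(j,w)$, averaged over the rows $(j,w)$ and the random sign problem. Let $\mathcal G^*(\theta)$ be the largest average gain of any rule with $n$ observations, where the average now includes $Z=0$. Sites coincide with probability at most $(n+1)^2/|\Omega|$, and gains are bounded. For large enough $\Omega$, the bounds (18) and (21) thus give

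$$\mathbb E[\pi\mathcal G(\theta)-\mathcal G^*(\theta)]\ge\pi(1-\varepsilon/2)L/m .$$

Fix a table for which the quantity in brackets is at least its mean. This fixes $g_1,\dots,g_N$. A rule with the two guarantees of Step 1 has average gain at least $-(1-\pi)u'+\pi\{\mathcal G(\theta)-v'\}$, and at most $\mathcal G^*(\theta)$. This proves (15). □

*Proof of Theorem 5.5.* If $|\mathcal I|=1$, the conclusion holds for any $c_\gamma\ge1$, so assume $|\mathcal I|\ge2$. Choose $\varepsilon$ such that $\lambda=(1+\varepsilon)/(1-\varepsilon)<1+\gamma$, and put $p=(1+\gamma)/\lambda>1$. Take $L_0$ from Proposition 5.4, and let $m_0=\lceil4L_0^2\rceil$. We take $c_\gamma\ge\max(m_0,8L_0)$ and enlarge it below. A candidate with $m_i\le m$ can imitate a learner trained on $\mathcal D_{n-m}$ by discarding observations. In each application of the proposition, $N$ chosen candidates imitate $\psi_1,\dots,\psi_N$, and all other candidates use $\psi_0$.

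First, $m_i\ge m_0$ for every $i$. Otherwise, apply the proposition to that candidate with $N=1$, $m=m_0$, $L=L_0$, $\pi=e^{-L_0}$ and $u=v=1/c_\gamma$. This gives $e^{L_0}/c_\gamma\ge(1-\varepsilon)L_0/m_0$, which is false for large $c_\gamma$.

Let $i_*$ minimize $\rho_i+1/h_i$, and call the minimum $u$. For $z\in\{(1+\varepsilon)^j:j\ge0\}$, put

$$\mathcal I_z=\{i\ne i_*:z\le h_i<(1+\varepsilon)z\},\qquad\pi_z=\min(1,zu).$$

Order the numbers $h_i\rho_i$, $i\in\mathcal I_z$, as $s_1\le s_2\le\cdots$. We claim that, for $1\le N\le|\mathcal I_z|$,

$$\log(N/\pi_z)<L:=\lambda(s_N+1)+L_0. \tag{22}$$

Let $m$ be the largest hold-out size among the first $N$ candidates in this order. Then $s_N\le2m/c_\gamma$, so $L\le4m/c_\gamma+2L_0\le m/L_0$. If (22) failed, Proposition 5.4 would apply to these candidates with $\pi=\pi_z$ and $v=s_N/z$, while candidate $i_*$ provides the guarantee $u$. Since $(1-\pi_z)u/\pi_z\le1/z$ and $m<(1+\varepsilon)z$, we would obtain

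$$\frac{s_N+1}z\ge(1-\varepsilon)\frac Lm\ge\frac L{\lambda z}.$$

This contradicts the definition of $L$, and so (22) holds.

It follows that $e^{-(1+\gamma)s_N}\le(e^{\lambda+L_0}\pi_z/N)^p$. Sum over $N$, and then over the geometric grid of values $z$. With constants $c'$ and $c''$ depending only on $\gamma$,

$$\sum_{i\ne i_*}\frac{e^{-(1+\gamma)h_i\rho_i}}{h_i}\le c'\sum_z\frac{\pi_z^p}z=c'u\sum_z\min\{(zu)^{p-1},(zu)^{-1}\}\le c''u .$$

The term for $i_*$ is at most $1/h_{i_*}\le u$. If $c_\gamma\ge\log(1+c'')$, we conclude that

$$\sum_i\frac{e^{-h_i\rho_i'}}{h_i}\le e^{-c_\gamma}(1+c'')u\le u\le\min_i\rho_i'. \qquad\square$$

*Proof of Corollary 5.6.* The converse follows from Corollary 5.2 with $q$ large. For the first assertion, fix $\gamma\in(0,1]$, $M$ and $K_0\ge2$, and write $b_K=\beta_0+\beta_1\log M+\beta_2\log K$. Consider the candidates $(j,K)$ with $j\le M$, $K\in\mathcal K_\nu$ and $K\le K_0$, with hold-out sizes $\lfloor n/K\rfloor$ and remainders $Kb_K/n$.

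For large $n$, different values of $K$ give different training sizes. Any learners of the form $\varphi_{a_1,0,0}$ assigned to these candidates can then be merged into a library of at most $M$ learners: on a sample of size $n-\lfloor n/K\rfloor$, learner $j$ acts as candidate $(j,K)$. By hypothesis, the remainders are therefore attainable. Apply Theorem 5.5, multiply (7) by $n$, and let $n\to\infty$. This gives

$$M\sum_{K\in\mathcal K_\nu,\,K\le K_0}K\,e^{-(1+\gamma)b_K-c_\gamma}\le2\{(1+\gamma)b_2+c_\gamma\}.$$

Letting $M\to\infty$ shows that $(1+\gamma)\beta_1\ge1$. Letting $K_0\to\infty$ with $M$ fixed shows that $\sum_{K\in\mathcal K_\nu}K^{1-(1+\gamma)\beta_2}<\infty$, so $(1+\gamma)\beta_2>\nu$. Finally, let $\gamma\to0$. □
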